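# Limits of block-length adaptation in the tradeoff of age-of-information and power for short-packet communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor on a short-packet link can save power by sending less often or by using longer codewords. Sudarsanan, Vineeth and Murthy analysed age-threshold packet generation with a fixed block-length, and left open what is gained by also adapting the block-length. We answer this question to first order in the packet error probability $\epsilon$, which is the same for all packets. We work in continuous time and assume that the packet energy is convex in the logarithm of the block-length, up to its minimum. This holds for Shannon's formula, and for the AWGN normal approximation with any payload and $0<\epsilon\le1/2$. For $\epsilon=0$, a fixed block-length is then exactly optimal among all causal policies, at every power budget. For $\epsilon>0$, it is optimal within a factor $1+\frac23(1-\ln2)\epsilon+\mathcal O(\epsilon^2)$, and the coefficient is best possible for this class of energy functions. We also consider exogenous geometric packet generation, with finitely many block-lengths and non-increasing energy. Unless the link is both error-free and never idle, an excess power $\delta$ above the minimum lowers the optimal age by an explicit constant times $\delta\ln(1/\delta)$, up to $\mathcal O(\delta)$. This disproves the $\mathcal O(\delta)$ bound behind the claimed low-power order-optimality of non-adaptive policies.

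## I. Introduction

Battery-powered monitoring devices must keep a remote receiver up to date on a small power budget. Freshness is commonly measured by the age of information (AoI) [2]. The updates are short, so reliability, codeword length and transmit power are linked by finite block-length coding limits [3]. A longer codeword usually needs less energy, but it delivers an older update. A transmitter can therefore control both when it generates a packet and how long it takes to send it. This paper asks how much is gained by varying the second choice from packet to packet.

**Prior work:** Sudarsanan, Vineeth and Murthy [1] studied the tradeoff between average AoI (AAoI) and power when every transmission has error probability $\epsilon$. For exogenous packet generation, they argued that fixed transmission time (FTT) policies are order-optimal near the minimum power. They also evaluated FTT policies under three generation models and found age-threshold (AT) generation to be the best. They left the joint control of generation times and block-lengths as future work.

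The benefit of waiting before sampling was shown by Yates [4] and Sun et al. [5], for service times that are not controlled. The closest formulation to ours is that of Arafa and Ulukus [6], who posed the joint problem for an error-free link over a finite horizon. They observed that it is non-convex, found the best sampling times for given durations, and examined equal durations in an example. Zhou et al. [7] control waiting times and processor speed through a semi-Markov decision process, and obtain structural results and a value iteration algorithm. Saurav and Vaze [8] adapt the transmission speed under a peak-age constraint.

With errors, Qiao and Gursoy [9] optimize power numerically as a function of the number of consecutive failures. Wegener and Jorswieck [10] give sufficient conditions for a constant block-length to be optimal. Their model has length-dependent error probabilities, no feedback and no power constraint. Xu et al. [11] prove monotonicity and ordinary convexity of the packet energy over ranges of block-lengths. Our Appendix A uses their method of implicit differentiation. To our knowledge, no earlier result bounds the average-age loss of a fixed block-length against all joint policies in the model of [1].

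**Contributions:** The main contribution is a lower bound for every causal policy that controls both generation and block-length. We compare such a policy with the AT-FTT policy that has the same packet rate and uses the *geometric mean* of its block-lengths. The proof has the standard form of an average-cost verification argument [12]. The new ingredient is an explicit potential function, which overcomes the non-convexity. The results are as follows.

1. Under the curvature condition (G) of Section II-A, AT-FTT policies are exactly optimal for $\epsilon=0$. For every $\epsilon$, they are optimal within an explicit factor $\rho(\epsilon)$ (Proposition 4). At $\epsilon=0.01$, the possible improvement is below $0.21\%$ at every power budget.
2. The first-order coefficient $\frac23(1-\ln2)$ of $\rho$ cannot be lowered under (G). Exact optimality at $\epsilon=0$ can fail if (G) is replaced by ordinary convexity (Propositions 5 and 6).
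3. For the exogenous model of [1], with random generation delays or with errors, we obtain the low-power law $\delta\ln(1/\delta)$ with its exact constant. Threshold policies with time-sharing attain it, whereas FTT and state-independent randomized policies do not (Proposition 7).

**Notation:** We write $q=1-\epsilon$ and $y^+=\max\{y,0\}$. A function $W$ is *convex in $\ln\tau$* if $w\mapsto W(e^w)$ is convex. *Time-sharing* means taking convex combinations of age-power pairs, for example by selecting a policy at random at time zero.

## II. System Model and Problem Statement

Packet $m=1,2,\dots$ is generated at time $T_m\ge0$ and is transmitted immediately. Its duration is $\tau_m\in I=[\tau_{min},\tau_{max}]$, where $0<\tau_{min}<\tau_{max}<\infty$. Transmissions do not overlap, so $T_{m+1}\ge T_m+\tau_m$.

Let $D_m=1$ if packet $m$ is received, and $D_m=0$ otherwise. The $D_m$ are IID with $\mathbb P\{D_m=0\}=\epsilon\in[0,1)$. The transmitter learns $D_m$ at time $T_m+\tau_m$.

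The age process $A(\cdot)$ is right-continuous, starts at zero and grows at unit rate. We write $A_m=A(T_m)$. When packet $m$ is received, the age drops from $A_m+\tau_m$ to $\tau_m$.

### A. Model for the packet energy as a function of $\tau$

A transmission of duration $\tau$ uses power $P(\tau)$ and energy $W(\tau)=\tau P(\tau)$. We take $W$ to be positive and continuous, and use the following condition.

**Condition (G).** There is a $\tau_0\in I$ such that $W$ is non-increasing and convex in $\ln\tau$ on $[\tau_{min},\tau_0]$, and $W(\tau)\ge W(\tau_0)$ for $\tau\ge\tau_0$.

Any $W$ that is convex in $\ln\tau$ on all of $I$ satisfies (G). So do the two AWGN models considered in [1]. Let $N$ be the noise power and $\gamma=P/N$.

**Proposition 1.** *Condition (G) holds on every interval $I$ in each of the following cases.*

*(a) Shannon's formula: $W(\tau)=N\tau(e^{k/\tau}-1)$ with $k>0$. Here $W$ is decreasing and convex in $\ln\tau$ everywhere.*

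*(b) The normal approximation: $W(\tau)=N\tau\gamma$, where $\gamma$ solves*
$$K=\frac{\tau}{2}\log_2(1+\gamma)-\sqrt{\frac{\tau(\log_2e)^2}{2}\Big(1-\frac1{(1+\gamma)^2}\Big)}\;\mathbb Q^{-1}(\epsilon),\tag{1}$$
*for any payload $K>0$ and any $0<\epsilon\le1/2$. Here $\mathbb Q$ is the Gaussian tail function.*

The proof is in Appendix A.

### B. Joint policies and the tradeoff problem

A *joint policy* $\pi$ chooses $(T_m,\tau_m)$ as a function of $D_1,\dots,D_{m-1}$ and of a random seed independent of the channel. It need not be stationary. For a horizon $H$, let $M$ be the number of packets with $T_m<H$. Define
$$\overline A^\pi=\limsup_{H\to\infty}\frac1H\,\mathbb E\int_0^HA,\qquad \overline P^\pi=\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{m\le M}W(\tau_m).$$
For a power budget $p>0$, the optimal tradeoff is
$$A^*(p)=\inf\{\overline A^\pi:\overline P^\pi\le p\}.$$

The slotted model of [1] is the case of integer $T_m$ and $\tau_m$. Its AAoI is a sum over slots and equals $\overline A^\pi-\frac12$. An exogenous generation process can be included in the seed, so lower bounds on $A^*(p)$ also apply to exogenous generation.

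## III. AAoI-Power Tradeoff with Controlled Packet Generation

### A. An upper bound from AT-FTT policies

An AT-FTT policy has a duration $t\in I$ and a threshold $h\ge t$. It sends a packet of duration $t$ whenever the link is idle and the age is at least $h$. The time between receptions has mean $x=h+\epsilon t/q$ and variance $\epsilon t^2/q^2$.

We index these policies by $(x,t)$, where $x\ge t/q$. The renewal reward theorem gives, as in [1, Prop. 9],
$$\overline A=F(x,t):=t+\frac x2+\frac{\epsilon t^2}{2q^2x},\qquad \overline P=\frac{W(t)}{qx}.\tag{2}$$
Since $F$ increases in $x$ for $x\ge t/q$, the best AT-FTT policy achieves
$$A_F(p)=\min_{t\in I}F\Big(\frac{\max\{t,\,W(t)/p\}}{q},\,t\Big)\ \ge\ A^*(p).$$

### B. A lower bound for all joint policies

We begin with an inequality for one transmission. Fix $x\ge1$, and define a cost $c$ and a potential $U$ by
$$c(a,\tau)=\frac{a^2}2+a\tau-(x+1)a+\frac{x^2}2-x\ln\tau,$$
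$$U(a)=\int_x^{\max\{a,x\}}(z-x)\Big(1-\frac1z\Big)dz.$$
The function $U$ is non-negative and non-decreasing, and
$$U(a)=\frac{(a-x)^2}2-(a-x)+x\ln\frac ax\qquad\text{for }a\ge x.\tag{3}$$
Let
$$\mu=\Big(\epsilon\big(\ln2-\tfrac12\big)-\frac{\epsilon^2}{8q}\Big)^+.$$

**Proposition 2.** *For all $x\ge1$, $a\ge0$ and $\tau>0$,*
$$q\,c(a,\tau)+q\,U(\tau)+\epsilon\,U(a+\tau)-U(a)\ \ge\ \mu.$$

The proof is in Appendix B. Summing this inequality over packets gives the lower bound.

**Proposition 3.** *For every joint policy with $\overline A^\pi<\infty$, there are $t\in I$ and $x\ge t/q$ such that*
$$\overline A^\pi\ \ge\ t+\frac x2+\frac{\mu t^2}{qx}\qquad\text{and}\qquad\overline P^\pi\ \ge\ \frac{V(t)}{qx}.\tag{4}$$
*The second inequality holds for every continuous $V\le W$ that is convex in $\ln\tau$.*

*Proof.* Let $H'=\max\{H,T_M+\tau_M\}$, with $H'=H$ if $M=0$. Then $H\le H'\le H+\tau_{max}$. Put $Z=A(H')$.

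A reception lowers $A$ by $A_m$, and lowers $A^2/2$ by $A_m^2/2+A_m\tau_m$. Hence
$$H'=Z+\sum_{m\le M}D_mA_m,\qquad \int_0^{H'}A=\frac{Z^2}2+\sum_{m\le M}D_m\Big(\frac{A_m^2}2+A_m\tau_m\Big).\tag{5}$$

*Choice of $x$ and $t$.* By (5) and the Cauchy–Schwarz inequality, $\int_0^{H'}A\ge H^2/(2(M+1))$. Since $\overline A^\pi<\infty$, Jensen's inequality gives $\liminf\mathbb EM/H>0$. Also $M\le H/\tau_{min}+1$. We can therefore choose a sequence of horizons $H\to\infty$ along which
$$\frac{q\,\mathbb EM}{H}\to\frac1x,\qquad\frac{\mathbb E\sum_{m\le M}\ln\tau_m}{\mathbb EM}\to\ln t,$$
for some $x\in(0,\infty)$ and $t\in I$. All limits below are along this sequence.

*Power.* Let $V$ be continuous and convex in $\ln\tau$. Jensen's inequality gives
$$\liminf\frac1H\,\mathbb E\sum_{m\le M}V(\tau_m)\ge\frac{V(t)}{qx}.$$
For $V\le W$, this is the power bound in (4). For $V(\tau)=\tau$, the left side is at most $1$, which shows that $x\ge t/q$.

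*Age.* Measure time in units of $t$, so that $t=1$ and $x\ge1$. Let $A'_m=\tau_m+(1-D_m)A_m$ be the age at the end of transmission $m$. The variable $D_m$ is independent of $(A_m,\tau_m,\mathbf 1\{m\le M\})$. Proposition 2 therefore gives
$$\mu\,\mathbb EM\le\mathbb E\sum_{m\le M}\big[D_m\,c(A_m,\tau_m)+U(A'_m)-U(A_m)\big].$$
We have $A'_m\le A_{m+1}$ for $m<M$, and $A'_M\le Z$. So the potential terms sum to at most $U(Z)$. Substituting (5),
$$\mu\,\mathbb EM\le\mathbb E\Big[\int_0^{H'}A-(x+1)H'+q\sum_{m\le M}\Big(\frac{x^2}2-x\ln\tau_m\Big)+U(Z)-\frac{Z^2}2+(x+1)Z\Big].$$
By (3), the last three terms sum to at most $x^2/2+x+x\ln\max\{1,Z/x\}$. This is $\mathcal O(\ln H)$, because $Z\le H'$. Dividing by $H$ and passing to the limit,
$$\frac{\mu}{qx}\le\overline A^\pi-(x+1)+\frac x2.$$
Restoring the time unit gives the age bound in (4). ∎

### C. Optimality properties of AT-FTT policies

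The following is the main result.

**Proposition 4.** *Suppose that $W$ satisfies (G). For every $\epsilon\in[0,1)$ and $p>0$,*
$$A^*(p)\le A_F(p)\le\rho(\epsilon)\,A^*(p),$$
*where*
$$\rho(\epsilon)=1+\frac{\epsilon}{3-2\epsilon}\min\Big\{1,\ 2(1-\ln2)+\big(2\ln2-\tfrac34\big)\epsilon\Big\}.$$
*Thus $\rho(\epsilon)=1+\frac23(1-\ln2)\epsilon+\mathcal O(\epsilon^2)$. For $\epsilon=0$, periodic generation with one block-length is optimal, and*
$$A^*(p)=\min_{t\in I}\Big[t+\frac12\max\Big\{t,\frac{W(t)}p\Big\}\Big].$$

*Proof.* Take any policy with $\overline P^\pi\le p$ and finite age, and let $(x,t)$ be given by Proposition 3. By (G), the function $V(\tau)=W(\min\{\tau,\tau_0\})$ is convex in $\ln\tau$ and is at most $W$. The AT-FTT policy $(x,\min\{t,\tau_0\})$ therefore has power $V(t)/(qx)\le p$. Its age is at most $F(x,t)$, since $F$ increases in $t$.

Note that $\epsilon-2q\mu\ge0$. From (2), (4) and $x\ge t/q$,
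$$\frac{F(x,t)}{\overline A^\pi}-1\le\frac{(\epsilon-2q\mu)\,t^2/(2q^2x)}{t+x/2}=\frac{(\epsilon-2q\mu)\,t^2}{q^2x(x+2t)}\le\frac{\epsilon-2q\mu}{1+2q}.$$
Substituting the definition of $\mu$ shows that the right side is $\rho(\epsilon)-1$. ∎

**Remark 1.** For the two error probabilities used in [1], $\rho(0.01)<1.0021$ and $\rho(0.2)<1.057$. By Proposition 1, these guarantees hold in both AWGN models for every payload, noise level, range of block-lengths and power budget.

**Remark 2.** Suppose that $W$ is non-increasing and $\tau_{max}$ is an integer. Rounding $t$ and $h$ up gives a slotted policy that uses no more power. It raises $t$ by less than $1$ and $x$ by less than $1/q$. On the convex region $x\ge t/q$, we have $\partial F/\partial t\le1/q$ and $\partial F/\partial x\le1/2$. So restricting AT-FTT policies to slots adds at most $3/(2q)$ slots to the age.

### D. Tightness of the bounds

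We first show that the dependence on $\epsilon$ is correct to first order. The improving policy simply shortens the packets that follow a failure.

**Proposition 5.** *The following hold as $\epsilon\downarrow0$, even if time-sharing is allowed in $A_F$.*

*(a) Let $W(\tau)=q/2-\ln\tau$ on $I=[1/2,1]$. Then (G) holds, and for a suitable budget $p=p(\epsilon)$,*
$$\frac{A_F(p)}{A^*(p)}\ge1+\frac23(1-\ln2)\epsilon-\mathcal O(\epsilon^2).$$

*(b) Let $W$ be differentiable, convex in $\ln\tau$ and independent of $\epsilon$. Suppose that $0<-tW'(t)<2W(t)$ for some $t\in(\tau_{min},\tau_{max}]$. Then $A_F(p)/A^*(p)\ge1+\Omega(\epsilon)$ for a suitable $p=p(\epsilon)$.*

The proof is in Appendix C. By Propositions 4 and 5(a), the worst-case ratio under (G) is
$$\sup_{I,\,W,\,p}\frac{A_F(p)}{A^*(p)}=1+\frac23(1-\ln2)\,\epsilon+\mathcal O(\epsilon^2).$$
For Shannon's formula, $-tW'(t)/W(t)=(1+1/\gamma)\ln(1+\gamma)-1$. So part (b) applies whenever the SNR at $\tau_{max}$ satisfies $\gamma\le15$.

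Next we consider the curvature condition. Convexity in $\ln\tau$ means $\tau W''+W'\ge0$, and it is unaffected by adding a constant to $W$. Any strict violation on a decreasing part of a convex $W$ produces a counterexample, up to such a constant.

**Proposition 6.** *Let $\epsilon=0$. Suppose that $W$ is convex and twice continuously differentiable near $t$, with $W'(t)<0$ and $tW''(t)+W'(t)<0$. Then there are a real constant $C$ and an interval $I$ around $t$, with $W+C>0$ on $I$, such that the following holds for the energy function $W+C$. At some budget, alternating two durations gives a strictly smaller age than any time-sharing of AT-FTT policies.*

*Proof.* Choose units so that $t=1$ and $W'(1)=-1$. Then $W''(1)<1$. Pick $\beta\in(1,3/2)$ with $\beta W''(1)<1$, and put $\eta=3-\beta$. Add a constant to $W$ so that $\beta W(1)=\eta-3/2>0$. Take $I\subset(\eta/2,\infty)$ to be a small interval around $1$ on which $W>0$.

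For an AT-FTT policy $(x,s)$, we have $x\ge s>\eta/2$. Hence
$$x(\overline A+\beta\overline P-\eta)=xs+\frac{x^2}2-\eta x+\beta W(s)\ \ge\ \frac{3s^2}2-\eta s+\beta W(s).$$
The right side is convex in $s$, and its value and derivative vanish at $s=1$. So $\overline A+\beta\overline P\ge\eta$, and this is preserved by time-sharing.

Now alternate the durations $1-d$ and $1+d$ without idling. By (5), this gives $\overline A=(3-d^2)/2$. Its power is $\overline P=[W(1-d)+W(1+d)]/2$. Therefore
$$\overline A+\beta\overline P-\eta=\tfrac12\big(\beta W''(1)-1\big)d^2+o(d^2),$$
which is negative for small $d>0$. Take the budget to be the power of this policy. ∎

## IV. AAoI-Power Tradeoff with Exogenous Packet Generation

We now turn to the main model of [1], in which the transmitter does not control generation. Durations lie in the integer set $\{\tau_{min},\dots,b\}$, where $b=\tau_{max}$. We assume only that $W$ is positive and non-increasing on this set. Generation times are
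$$T_1=G_1,\qquad T_{m+1}=T_m+\tau_m+G_{m+1}.$$
The $G_m$ are IID and independent of the channel, with $\mathbb P\{G_m=j\}=\lambda(1-\lambda)^j$ for $j\ge0$. Here $\lambda\in(0,1]$, and the mean delay is $g=(1-\lambda)/\lambda$.

A policy chooses $\tau_m$ from the history up to $T_m$, possibly at random. Let $A^*_{\rm ex}(p)$ be the optimal age at budget $p$. The minimum power is $P_{min}=W(b)/(b+g)$. It is attained by the FTT policy with duration $b$, whose age we denote by $\overline A_b$.

Define
$$\kappa=P_{min}+\min_{\tau<b}\frac{W(\tau)-W(b)}{b-\tau}>0,$$
and let $\tau^\circ$ attain the minimum. For $(\lambda,\epsilon)\ne(1,0)$, let $\theta$ be the unique positive root of
$$(1-\lambda)e^\theta+\lambda\epsilon\,e^{\theta b}=1.\tag{6}$$
Let $\pi_h$ be the threshold policy that uses duration $b$ if $A_m\le h$, and $\tau^\circ$ otherwise.

**Proposition 7.** *Fix the system parameters, with $(\lambda,\epsilon)\ne(1,0)$. As $\delta\downarrow0$,*
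$$A^*_{\rm ex}(P_{min}+\delta)=\overline A_b-\frac{1}{\kappa\theta}\,\delta\ln\frac1\delta+\mathcal O(\delta).\tag{7}$$
*The stationary policies $\pi_h$ attain (7) along a sequence $\delta_h\to0$. Time-sharing them with the FTT policy of duration $b$ attains it for all small $\delta$. In contrast, FTT policies, state-independent randomized policies and their time-sharings have age at least $\overline A_b-\mathcal O(\delta)$ at this budget.*

The proof is in Appendix D.

**Remark 3.** For the error-free system, [1, Prop. 6] asserts that stationary policies improve on $\overline A_b$ by only $\mathcal O(\delta)$. The policies $\pi_h$ contradict this for every $\lambda<1$. The argument in [1, App. B] replaces $\mathbb E[\tau_mG_m]$ by $\mathbb E\tau_m\,\mathbb EG_m$, although $\tau_m$ may depend on $G_m$ through the age.

A threshold policy exploits this dependence. It spends the extra energy on a fraction of order $\delta$ of the packets, namely those generated when the age exceeds about $\theta^{-1}\ln(1/\delta)$. The $\Omega(\delta)$ gain of time-shared FTT policies in [1, Prop. 7] remains valid, but it is not of the optimal order.

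## V. Conclusions and Future Work

When generation is controlled and (G) holds, the AT-FTT policies of [1] leave little room for improvement on a reliable link. They are optimal without errors, and their worst-case relative loss is $\frac23(1-\ln2)\epsilon+\mathcal O(\epsilon^2)$. When generation is exogenous and either the delays or the channel are random, adaptation changes the order of the low-power gain from $\delta$ to $\delta\ln(1/\delta)$.

Two questions remain open. The bound $\rho(\epsilon)$ is valid for all $\epsilon$, but we have shown it to be sharp only to first order. We have also kept the error probability the same for all packets, as in [1]. Adapting it together with the block-length is a separate problem.

## Appendix A: Proof of Proposition 1

(a) We have $W(\tau)=N\sum_{n\ge1}k^n\tau^{1-n}/n!$. Every term is convex in $\ln\tau$. The first term is constant and the others are decreasing.

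(b) Put
$$u=\ln(1+\gamma),\qquad v=1-(1+\gamma)^{-2},\qquad k=2K\ln2,\qquad z=\sqrt2\,\mathbb Q^{-1}(\epsilon)\ge0.$$
Then (1) becomes
$$p_1+p_2=1,\qquad\text{where}\quad p_1=\frac k{\tau u},\quad p_2=\frac{z\sqrt v}{\sqrt\tau\,u}.$$
Let $w=\ln\tau$ and $y=\ln\gamma$. Regard $\ell_1=-\ln u$ and $\ell_2=-\ln u+\frac12\ln v$ as functions of $y$, so that $p_1=ke^{\ell_1-w}$ and $p_2=ze^{\ell_2-w/2}$. Their derivatives are $\ell_1'=-\alpha$ and $\ell_2'=-\alpha+\sigma$, where
$$\alpha=\frac{\gamma}{(1+\gamma)u}\ >\ \sigma=\frac1{(1+\gamma)(2+\gamma)}.$$
For fixed $w$, the sum $p_1+p_2$ has a negative derivative in $y$ and falls from $\infty$ to $0$. So (1) defines a smooth function $y(w)$, and
$$y'=-\frac{1-p_2/2}{\alpha-p_2\sigma}.$$
Differentiate $p_1+p_2=1$ twice in $w$ and drop the non-negative squared terms $p_1(\ell_1'y'-1)^2$ and $p_2(\ell_2'y'-\frac12)^2$. This gives
$$(\alpha-p_2\sigma)\,y''\ \ge\ (p_1\ell_1''+p_2\ell_2'')\,y'^2=\frac{\gamma\,y'^2}{(1+\gamma)^2}\Big[\frac{\gamma-u}{u^2}-p_2\frac{3+2\gamma}{(2+\gamma)^2}\Big].\tag{8}$$

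Let $f(w)=\ln W(e^w)=\ln N+w+y(w)$, and suppose that $f'(w)\le0$. This means $y'\le-1$, or equivalently $p_2(\frac12-\sigma)\le1-\alpha$. Hence
$$p_2\le\frac{(1+\gamma)u-\gamma}{\gamma u}\cdot\frac{2(2+\gamma)}{3+\gamma}<\frac{\gamma-u}{u^2}\cdot\frac{(2+\gamma)^2}{3+2\gamma}.$$
The strict inequality holds factor by factor. For the first factors it reduces to $(1+\gamma)u^2<\gamma^2$, which is $u<2\sinh(u/2)$. For the second it reduces to $6+4\gamma<6+5\gamma+\gamma^2$. So the bracket in (8) is positive.

We have shown that $f'(w)\le0$ implies $f''(w)>0$. In particular, $f'$ can cross zero only upwards. Thus there is a $w_0\in[-\infty,\infty]$ such that $f$ is decreasing and convex before $w_0$, and increasing after it. The same is true of $e^f$. Condition (G) holds with $\tau_0$ the point of $I$ nearest to $e^{w_0}$. ∎

## Appendix B: Proof of Proposition 2

The left side of the inequality equals $qS+\epsilon\Delta$, where
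$$S=c(a,\tau)+U(\tau)-U(a),\qquad\Delta=U(a+\tau)-U(a).$$
We first show that there is a $u\in[0,1]$ with
$$S\ge\tfrac12(1-u)^2\qquad\text{and}\qquad\Delta\ge U(x+u).\tag{9}$$

*Case 1: $a\le x$.* Here $U(a)=0$. Completing the square in $a$,
$$c(a,\tau)=\tfrac12(a+\tau-x-1)^2-\int_1^\tau(z-x)\Big(1-\frac1z\Big)dz.$$
The integrand is non-negative on $(0,1]$ and non-positive on $[1,x]$. So the signed integral is at most $0$ for $\tau\le x$, and at most $U(\tau)$ for $\tau>x$. Hence $S\ge\frac12(a+\tau-x-1)^2$. Since $\Delta=U(a+\tau)$, (9) holds with $u=\min\{1,(a+\tau-x)^+\}$.

*Case 2: $a>x$.* Put $r=a\tau/x$ and $u=\min\{r,1\}$. By (3),
$$c(a,\tau)=U(a)+x(r-1-\ln r).$$
Therefore $S\ge r-1-\ln r\ge\frac12(1-u)^2$.

Since $\tau\ge ux/a$, we have $\Delta\ge\phi(a)$, where $\phi(z)=U(z+ux/z)-U(z)$. As $\phi(x)=U(x+u)$, it suffices to show that $\phi'(z)\ge0$ for $z>x$. With $s=ux/z\le1$,
$$z\,\phi'(z)=(z+s-x)(z+s-1)\,\frac{z-s}{z+s}-(z-x)(z-1).$$
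Because $0<z-x\le z-1\le z-s$,
$$\frac{z+s-x}{z-x}\cdot\frac{z+s-1}{z-1}\ge\Big(1+\frac s{z-s}\Big)^2\ge\frac{z+s}{z-s}.$$
So $\phi'\ge0$, and (9) holds in this case too.

By (9), $qS+\epsilon\Delta\ge0$. Moreover, since $x\ge1$,
$$U(x+u)=\int_0^uv\Big(1-\frac1{x+v}\Big)dv\ \ge\ \int_0^u\frac{v^2}{1+v}\,dv\ \ge\ \ln2-\frac12-\frac{1-u}2.$$
The last step uses that $v^2/(1+v)$ is at most $\frac12$ on $[0,1]$ and has integral $\ln2-\frac12$ there. Consequently
$$qS+\epsilon\Delta\ge\epsilon\big(\ln2-\tfrac12\big)+\frac q2(1-u)^2-\frac\epsilon2(1-u)\ge\epsilon\big(\ln2-\tfrac12\big)-\frac{\epsilon^2}{8q}.$$
Together, the two lower bounds give $qS+\epsilon\Delta\ge\mu$. ∎

## Appendix C: Proof of Proposition 5

In (b), choose the time unit so that $t=1$. In both parts, put $\omega=W(1)/|W'(1)|$. Define $x>0$ and $\beta>0$ by
$$x^2-2\omega x=(1+2\omega)\frac{\epsilon}{q^2},\qquad\beta=\frac{qx+\epsilon/q}{|W'(1)|}.$$
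In (a), $\omega=q/2$ and $x=\beta=1/q$. In (b), $\omega>1/2$ and $x=2\omega+\mathcal O(\epsilon)$. In either case, the threshold $h=x-\epsilon/q$ is at least $1$ for small $\epsilon$.

*A bound for all AT-FTT policies.* For the policy $(\xi,\tau)$, (2) gives
$$\xi(\overline A+\beta\overline P-x-1)=\xi\tau+\frac{\xi^2}2+\frac{\epsilon\tau^2}{2q^2}+\frac\beta qW(\tau)-(x+1)\xi.$$
Use the coordinates $(\xi,\ln\tau)$, in which the region $\xi\ge\tau$ is convex. The Hessian of $\xi\tau+\xi^2/2$ is
$$\begin{pmatrix}1&\tau\\ \tau&\xi\tau\end{pmatrix},$$
which is positive semidefinite in this region. The remaining terms are also convex. By the choice of $x$ and $\beta$, the whole expression and its gradient vanish at $(\xi,\tau)=(x,1)$. Thus
$$\overline A+\beta\overline P\ge x+1\tag{10}$$
for all AT-FTT policies and their time-sharings, with equality for the policy $(x,1)$.

*An adaptive policy.* Fix $s\in I$ with $s<1$. Let $\pi$ keep the threshold $h$, and use duration $1$ after a success and duration $s$ after a failure. Each first attempt starts at age exactly $h$, so these instants are renewal epochs.

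Suppose the successful packet of a cycle is generated at age $a$ and has duration $\tau$. As in (5), the cycle has length $a$ and cumulative age $a^2/2+a\tau$. Consider the cycle cost
$$\text{cumulative age}+\beta\cdot\text{energy}-(x+1)\cdot\text{length}.$$
Its mean would be zero if $s$ were $1$, by equality in (10). Using $s<1$ changes it as follows.

- A cycle with one attempt is unchanged.
- A cycle with two attempts has probability $q\epsilon$, and its cost falls by $\Gamma=(h+1)(1-s)-\beta\,(W(s)-W(1))$.
- Longer cycles change the mean by $\mathcal O(\epsilon^2)$, since the cost is at most quadratic in the geometric number of attempts.

The mean cycle length is $x+\mathcal O(\epsilon)$. The renewal reward theorem gives
$$\overline A^\pi+\beta\overline P^\pi=x+1-\frac{\epsilon\Gamma}x+\mathcal O(\epsilon^2),\qquad\overline A^\pi=1+\frac x2+\mathcal O(\epsilon).$$
Take $p=\overline P^\pi$. By (10),
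$$\frac{A_F(p)}{A^*(p)}\ge\frac{x+1-\beta p}{\overline A^\pi}=1+\frac{2\epsilon\Gamma}{x(x+2)}+\mathcal O(\epsilon^2).$$

For (a), take $s=1/2$. Then $h=1$, $x=1+\mathcal O(\epsilon)$ and $\Gamma=1-\ln2+\mathcal O(\epsilon)$, which gives the claim.

For (b), as $\epsilon\downarrow0$,
$$\Gamma\to(2\omega+1)(1-s)-2\omega\,\frac{W(s)-W(1)}{|W'(1)|}.$$
This limit is $(1-s)+o(1-s)$ as $s\uparrow1$. It is therefore positive for a fixed $s$ close to $1$. ∎

## Appendix D: Proof of Proposition 7

Constants below depend only on the system parameters. It suffices to consider integer horizons $H$, for which $M\le H$. Put $d_m=b-\tau_m$. For any sequence $X_m$, write
$$\langle X\rangle=\frac1H\,\mathbb E\sum_{m\le M}X_m.$$

*Step 1: the age tail under the FTT policy.* Define $B_1=G_1$ and
$$B_{m+1}=(1-D_m)B_m+b+G_{m+1}.$$
Under every policy, $A_m\le B_m$. Let $B=\sum_{i=1}^R(b+G_i)$, where $R$ is an independent geometric variable on $\{1,2,\dots\}$ with success probability $q$. Looking back to the last success shows that $B_m$ is stochastically smaller than $B$ and converges to it in distribution.

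The generating function of $B$ is
$$\mathbb Ez^B=\frac{q\lambda z^b}{1-(1-\lambda)z-\lambda\epsilon z^b}.$$
So the tail $\Phi(y)=\mathbb P\{B>y\}$ equals $1$ for integers $0\le y<b$, and
$$\Phi(y)=(1-\lambda)\Phi(y-1)+\lambda\epsilon\,\Phi(y-b)\qquad\text{for }y\ge b.$$
By (6), $e^{\theta y}\Phi(y)$ is then a convex combination of its earlier values. By induction,
$$e^{-\theta y}\le\Phi(y)\le e^{\theta b}e^{-\theta y}\qquad\text{for all integers }y\ge0.\tag{11}$$

*Step 2: power and age of an arbitrary policy.* Let $B^*=\max_{m\le H+1}B_m$. By (11) and a union bound, $\mathbb E(B^*)^2=\mathcal O(\ln^2H)$. Both $T_1$ and $T_{M+1}-H$ lie in $[0,B^*]$, and the age on $[0,T_{M+1}]$ is at most $B^*+b$. So replacing $[0,H]$ by $[T_1,T_{M+1}]$ changes the expected length and the expected cumulative age by $o(H)$. In particular, $\langle\tau+g\rangle=1+o(1)$.

Let $f(\tau)=W(\tau)-P_{min}(\tau+g)$. Then $f(\tau)\ge\kappa(b-\tau)$, with equality at $b$ and at $\tau^\circ$. Hence
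$$\langle W\rangle=P_{min}+\langle f\rangle+o(1)\ \ge\ P_{min}+\kappa\langle d\rangle+o(1),\tag{12}$$
with equality for $\pi_h$.

Given the history up to the choice of $\tau_m$, the expected cumulative age on $[T_m,T_{m+1})$ is
$$A_m\tau_m+\tfrac12\tau_m^2+g(\tau_m+\epsilon A_m)+\tfrac12\mathbb EG_1^2.$$
Put $\nu=(b+\epsilon g)/q$, and add the conditional mean of $\nu(A_{m+1}-A_m)$, which is $\nu(\tau_m+g-qA_m)$. The result is $r(\tau_m)-A_md_m$, where
$$r(\tau)=\tfrac12\tau^2+g\tau+\tfrac12\mathbb EG_1^2+\nu(\tau+g).$$
The added terms telescope, and their total has mean $o(H)$. The average age over the horizon is therefore $\langle r\rangle-\langle Ad\rangle+o(1)$.

Taking $d\equiv0$ shows that $\overline A_b=r(b)/(b+g)$. There are finitely many durations, so $|r(\tau)-\overline A_b(\tau+g)|\le C(b-\tau)$ for some constant $C$. Thus every policy satisfies
$$\Big|\frac1H\,\mathbb E\int_0^HA-\overline A_b+\langle Ad\rangle\Big|\le C\langle d\rangle+o(1).\tag{13}$$

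*Step 3: lower bound.* If $\overline P^\pi\le P_{min}+\delta$, then (12) gives $\limsup\langle d\rangle\le\delta/\kappa$. For any integer $h\ge0$, we have $A_md_m\le hd_m+b(B_m-h)^+$. By (11),
$$\langle Ad\rangle\le h\langle d\rangle+b\,\mathbb E(B-h)^+=h\langle d\rangle+\mathcal O(e^{-\theta h}).$$
Choose $h=\lceil\theta^{-1}\ln(1/\delta)\rceil$. Then (13) gives the lower bound in (7).

*Step 4: upper bound.* Consider $\pi_h$ for an integer $h\ge b$. If $A_m\le h$, then every failed packet since the last success had duration $b$, so $B_m\le A_m+b$. Therefore
$$\{B_m>h+b\}\subseteq\{A_m>h\}\subseteq\{B_m>h\}.$$
After each reception, the age restarts from $b$ or $\tau^\circ$. So $\lim\langle d\rangle$ exists by the Markov renewal reward theorem. By the law of large numbers, $\mathbb P\{M\ge H/(2(b+g))\}\to1$. Combining these facts,
$$\frac{\Phi(h+b)}{2(b+g)}\le\lim\langle d\rangle\le b\,\Phi(h).$$
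By (11) and (12), $\pi_h$ has power $P_{min}+\delta_h$, where $\delta_h=\kappa\lim\langle d\rangle$ satisfies
$$C_1e^{-\theta h}\le\delta_h\le C_2e^{-\theta h}$$
for positive constants $C_1$ and $C_2$. Under $\pi_h$ we have $A_md_m\ge hd_m$, so (13) gives
$$\overline A^{\pi_h}\le\overline A_b-(h-C)\,\delta_h/\kappa.$$
Since $h=\theta^{-1}\ln(1/\delta_h)+\mathcal O(1)$, this proves (7) at $\delta=\delta_h$.

For any small $\delta$, take the largest integer $h$ with $C_1e^{-\theta h}\ge\delta$. Use $\pi_h$ with probability $\delta/\delta_h$, and otherwise use the FTT policy of duration $b$. The power is $P_{min}+\delta$ and the age is at most $\overline A_b-(h-C)\delta/\kappa$. Since $h=\theta^{-1}\ln(1/\delta)+\mathcal O(1)$, this proves (7).

*Step 5: non-adaptive policies.* Suppose the durations are IID and independent of the history, which includes FTT policies. Then
$$\langle Ad\rangle\le\mathbb EB\cdot\mathbb Ed_1,\qquad\langle d\rangle\ge\frac{\mathbb Ed_1}{b+g}-o(1).$$
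By (12) and (13), $\overline A_b-\overline A^\pi\le C_3(\overline P^\pi-P_{min})$ for a constant $C_3$. This inequality is linear, so it is preserved by time-sharing. ∎
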